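# A short proof of a corrected recovery-error bound for multichannel sparse seismic deconvolution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Seismic inversion; Sparse reflectivity; Time-variant deconvolution; Admissible kernels; Recovery-error bound

## Abstract

Pereg, Cohen and Vassiliou state that a sparse reflectivity can be recovered from $N$ noisy traces with a mean squared error proportional to $1/N$. We show that their theorem is false as printed, and we give a short proof of a corrected version with the same constant. The corrected version fits the averaged trace, weights the $\ell_1$ norm when the pulse heights differ, and bounds the side lobes in absolute value. It also uses an explicit separation constant, which grows with the sampling rate. A counterexample accompanies each of these four amendments. The proof sums the data over the true spike locations and needs no dual certificate. It bounds the error in the $\ell_1$ norm and removes the ratio of pulse heights from the bound.

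## 1. Introduction

A seismic trace records the echoes of a short pulse from the boundaries between subsurface layers. The boundaries form a sparse spike train, called the reflectivity, and $\ell_1$ minimization has been used to estimate it since the 1970s [2]. Attenuation changes the pulse with depth, so every position has its own kernel. When the layers are horizontal, neighboring traces share one reflectivity, and combining them should suppress the noise.

Pereg, Cohen and Vassiliou [1, Theorem 1] quantify this gain for admissible kernels. Their argument follows the dual-certificate method of Candès and Fernandez-Granda [3], which was adapted to pulse streams by Bendory et al. [4] and to time-variant pulses by Pereg and Cohen [5]. The method interpolates a sign pattern by kernels and their derivatives. It then inverts a block system through a Schur complement, bounds the coefficients, and estimates the interpolant near the spikes and away from them. Related certificates appear in [6,7]. All the proofs we know of error bounds for general admissible kernels take this route.

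Another line of work uses sums of matrix entries. Dossal and Mallat [8] and Denis et al. [9] obtain recovery conditions by summing correlations over separated spikes. Juditsky and Nemirovski [10] derive $\ell_1$ error bounds from partial column sums through a null-space inequality. Their argument is the closest to ours. We also borrow the unsquared residual penalty of Belloni et al. [11], which Petersen and Jung [12] analyze under a null-space property. Kernel-dependent weights are used, for positive spikes, by Schiebinger et al. [13].

This paper applies column sums directly to the sampled kernels. The key choice is a weight that lies halfway between the peak of a column and a bound on its other entries. Errors on and off the support then receive the same coefficient, and stability follows from the triangle inequality. The proof uses no result from the papers above.

We do not prove the statement of [1] word for word, because it is false. We prove its inequality, with its constant, after four amendments:

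1. The estimate fits the averaged trace. The printed constraint need not give any decay in $N$.
2. The $\ell_1$ norm is weighted. The weights are constant when the pulses have equal heights.
3. Side lobes are bounded in absolute value, as the proof in [1] implicitly requires.
4. Sufficient separation is given by an explicit threshold. Like the implicit threshold in the proof in [1], it grows with the sampling rate. Unlike that one, it does not grow with the signal length.

Section 2 gives the model and the printed claim. Section 3 states the corrected theorem, Section 4 presents the counterexamples, and Section 5 concludes. The proof is in Appendix A, and the definitions are in Appendix B.

## 2. Signal model

### 2.1. Reflectivity model

Let $I$ be a set of $L_r$ consecutive integers, and let $x\in\mathbb R^I$ be a reflectivity with support $K$. Each position $n\in I$ has a known kernel $g_n$. For a sampling rate $F_s>0$ and a scale $\sigma>0$, put $s=F_s\sigma$ and

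$$G_{k,n}=g_n\Big(\frac{k-n}{s}\Big). \tag{1}$$

The row index $k$ runs over any set of integers containing $I$. We observe $N$ traces

$$y_i=Gx+w_i,\qquad E\|w_i\|_2^2\le S_w^2,\qquad E\langle w_i,w_j\rangle=0\quad(i\ne j). \tag{2}$$

The last condition is the assumption of uncorrelated noise, in the form used in [1]. We write $\bar y$ and $\bar w$ for the averages of the $y_i$ and the $w_i$. Expanding the square gives $E\|\bar w\|_2^2\le S_w^2/N$.

### 2.2. The printed bound

Suppose that the kernels are admissible with common parameters $\varepsilon,\beta$, and set

$$\alpha_0=\max_n g_n(0),\qquad \gamma_0=\min_n g_n(0),\qquad \rho=\max\{\gamma_0/\varepsilon^2,\ s^2\alpha_0\}.$$

Theorem 1 of [1] asserts that, for sufficiently separated $K$, the solution $\hat x$ of

$$\min_z\|z\|_1\quad\text{subject to}\quad\sum_{i=1}^N\|y_i-Gz\|_2\le NS_w \tag{3}$$

satisfies

$$E\|\hat x-x\|_2^2\le\frac{64L_r\rho^2S_w^2}{\beta^2\gamma_0^2N}. \tag{4}$$

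The argument in [1] uses two facts about $\hat x$. The first, $\|\hat x\|_1\le\|x\|_1$, is assumed there. The second, $\|\bar y-G\hat x\|_2^2\le S_w^2/N$, is derived from $\sum_i\|y_i-G\hat x\|_2^2\le NS_w^2$, which does not follow from (3).

## 3. Multichannel recovery

Define

$$\kappa=\max\Big\{s,\frac1\varepsilon\Big\},\qquad \mu=\frac{\beta}{4\kappa^2},\qquad \lambda_n=g_n(0)-\mu,\qquad \|z\|_\lambda=\sum_{n\in I}\lambda_n|z[n]|. \tag{5}$$

The weights are positive, by (10) below. When $\alpha_0=\gamma_0$, the norm $\|\cdot\|_\lambda$ is a multiple of $\|\cdot\|_1$.

### 3.1. Recovery-error bound for horizontal layers

**Theorem 1.** *Consider the model (1)–(2), with kernels that are admissible in the sense of Definition B.1 with common constants $\varepsilon,\beta,C_0$. Let $K$ satisfy Definition B.2 with*

$$\nu>\max\Big\{18\kappa\sqrt{C_0/\beta},\ \frac1s\Big\}. \tag{6}$$

*Let $\hat x\in\mathbb R^I$ be either*

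*(i) a solution of the convex problem*

$$\min_z\ \|z\|_\lambda+\sqrt{L_r}\,\|\bar y-Gz\|_2, \tag{7}$$

*or (ii) any estimate that satisfies*

$$\|\hat x\|_\lambda\le\|x\|_\lambda\ \text{ almost surely},\qquad E\|\bar y-G\hat x\|_2^2\le S_w^2/N. \tag{8}$$

*Then*

$$E\|\hat x-x\|_2^2\ \le\ E\|\hat x-x\|_1^2\ \le\ \frac{64L_r\kappa^4S_w^2}{\beta^2N}\ \le\ \frac{64L_r\rho^2S_w^2}{\beta^2\gamma_0^2N}. \tag{9}$$

**Proof.** See Appendix A. $\square$

Case (i) needs no assumption on the noise beyond (2), and no knowledge of $S_w$. Case (ii) corresponds to the two facts used in [1]. In both cases, noise-free recovery is exact.

For time-invariant kernels, the last two members of (9) coincide. For time-variant kernels with $s\varepsilon\ge1$, the bound in terms of $\kappa$ is smaller than (4) by the factor $(\alpha_0/\gamma_0)^2$.

The condition $\nu>1/s$ only prevents two spikes from occupying adjacent samples. The other part of (6) makes $\nu^2$ of order $\kappa^2\le\rho/\gamma_0$. For comparison, the passage from Eq. (34) to Eq. (35) in [1] requires $\nu^2$ to be large relative to $\sqrt{L_r}\,\rho$, up to kernel constants.

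### 3.2. Constrained formulations

We keep the assumptions of Theorem 1 on the model, the kernels and the support, and minimize $\|z\|_\lambda$ under a constraint.

First take the squared constraint $\sum_i\|y_i-Gz\|_2^2\le NS_w^2$, and suppose that $\sum_i\|w_i\|_2^2=NS_w^2$ almost surely. This is the setting of the computation in [1, Appendix A]. Since

$$\sum_i\|y_i-Gz\|_2^2=N\|\bar y-Gz\|_2^2+\sum_i\|y_i-\bar y\|_2^2,$$

the constraint is equivalent to $\|\bar y-Gz\|_2\le\|\bar w\|_2$. Thus $x$ is feasible, every solution satisfies (8), and (9) holds.

Now take the constraint printed in (3), and suppose that $x$ is feasible almost surely. The triangle inequality gives $\|\bar y-G\hat x\|_2\le S_w$. Case (ii), applied to $\bar y$ as a single trace, gives (9) without the factor $1/N$. Example 1 shows that this factor cannot be restored.

## 4. Synthetic counterexamples

Each example below contradicts the printed statement and accounts for one amendment. None is needed for the proof of Theorem 1. We write $\delta_n$ for a unit spike at $n$. A single spike satisfies every separation condition.

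### 4.1. Noisy data

**Example 1 (the constraint).** Take any admissible kernels, and let $x=\delta_0$ and $S_w=\|Gx\|_2$. Let $w_i=\xi_iGx$, where the $\xi_i$ are independent uniform signs. Then (2) holds, and $x$ is always feasible in (3). However,

$$\sum_i\|y_i\|_2=S_w\Big(N+\sum_i\xi_i\Big).$$

With probability at least $1/2$, the zero vector is therefore feasible, and $\hat x=0$. Hence $E\|\hat x-x\|_2^2\ge1/2$ for every $N$, which contradicts (4) for large $N$. Weighting the objective does not change this.

Independent white Gaussian noise on traces of finite length, with $E\|w_i\|_2^2=S_w^2$, also violates (4). Here $E\|w_i\|_2<S_w$, so we can fix $0<\theta<1$ with $\theta\|Gx\|_2<S_w-E\|w_i\|_2$. By the law of large numbers, $(1-\theta)x$ is feasible with probability tending to one. On that event $\|\hat x\|_1\le1-\theta$, so $\|\hat x-x\|_2\ge\theta$.

### 4.2. Noise-free data

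For $S_w=0$, the bound (4) asserts that $\hat x=x$. To refute it, we need only find $z$ with $Gz=Gx$ and $\|z\|_1<\|x\|_1$.

Let $\phi(t)=(\max\{1-t^2,0\})^4$. On $[-1,1]$ we have $\phi''(t)=-8(1-t^2)^2(1-7t^2)$, which is below $-3.9$ for $|t|\le1/4$. So $\phi$ is admissible with $\varepsilon=1/4$ and $\beta=3$. For large $s$, put $d=1/s$ and

$$\psi(t)=\frac{\phi(t-d)+\phi(t+d)}{2\phi(d)}.$$

This function is even, nonnegative, supported in $[-2,2]$ and nonincreasing on $[d,\infty)$. It has $\psi(0)=1$ and tends to $\phi$ in $C^3$ as $s\to\infty$. It is therefore admissible with the same $\varepsilon,\beta$, and with decay constants independent of $s$.

**Example 2 (the weights).** Take $s$ large. Let $g_0=\psi/2$, and let $g_n=\phi$ otherwise, with common parameter $\beta=3/2$. For

$$x=\delta_0,\qquad z=\frac{\delta_{-1}+\delta_1}{4\phi(d)},$$

we have $Gz=Gx$ and $\|z\|_1=1/(2\phi(d))<1$. The unweighted norm can thus miss even a single spike.

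**Example 3 (the separation).** Let $\nu$ be a large integer and let $s=2\nu$. Put

$$g_{\pm1}(t)=\phi(t)+\nu^{-2}\big[\phi(t-\nu)+\phi(t+\nu)\big],$$

and let $g_n=\psi$ otherwise. All heights equal one, and $\varepsilon,\beta,C_0,\dots,C_3$ can be chosen independently of $\nu$. Take

$$x=\delta_0+\nu^{-2}(\delta_{-\nu s}+\delta_{\nu s}),\qquad z=\frac{\delta_{-1}+\delta_1}{2\phi(d)}.$$

Both $Gx$ and $Gz$ consist of the samples of $\psi(t)+\nu^{-2}[\psi(t-\nu)+\psi(t+\nu)]$. Since $\phi(d)\ge1-4d^2=1-\nu^{-2}$,

$$\|z\|_1\le(1-\nu^{-2})^{-1}<1+2\nu^{-2}=\|x\|_1 .$$

Recovery fails with separation constant $s/2$, with or without the weights (5). The linear growth of (6) in $F_s\sigma$ is therefore unavoidable for this class of kernels. Placing these examples on disjoint blocks of indices gives one infinite admissible family for which no $\nu$ works at all sampling rates.

**Example 4 (the side lobes).** The definition printed in [1] bounds the side lobes only from above. Let $s=1/2$ and $\phi_j(t)=\phi(t-2j)+\phi(t+2j)$. Put

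$$g_{\pm1}=\phi-2\phi_1,\qquad g_0=\phi-\tfrac14\phi_1+\tfrac12\phi_2,$$

and let $g_n=\phi$ otherwise. All heights equal one, and the printed definition holds because $\phi(1/4)>1/2$. The nonzero entries of $G\delta_0$ are $(\frac12,-\frac14,1,-\frac14,\frac12)$. Those of $G(\delta_{-1}+\delta_1)$, at the same positions, are $(-2,1,-4,1,-2)$. Thus $x=\delta_0$ has the same data as $z=-\frac14(\delta_{-1}+\delta_1)$, and $\|z\|_1=1/2$.

A two-sided bound is already implicit in [1]. For one spike, its Lemma 3 says that $|g(t)|<g(0)$ for $t\neq0$.

## 5. Conclusions

The bound of [1] fails as printed, but it holds with the same constant under the four amendments of Section 1. Its proof needs only two properties of the sampled pulses: each peak exceeds the other entries of its column by a fixed gap, and distant entries have a small sum.

The counterexamples concern the theorem and do not dispute the experiments in [1]. The kernels of Section 4.2 are admissible in the sense of [1], but they are not derived from the earth Q model. For one fixed kernel, certificates give noise-free recovery with a separation constant independent of the grid [4], which our argument does not reproduce. It would be useful to know how much regularity in depth restores this independence for time-variant pulses.

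## Appendix A

**Proof of Theorem 1.** Let $h=\hat x-x$ and $m=|K|$. A subscript $K$ or $K^c$ denotes restriction to that set.

*Step 1: the gap below the peak.* For $|t|\le\varepsilon$, evenness and Taylor's theorem give $0<g_n(t)\le g_n(0)-\beta t^2/2$. For $|t|>\varepsilon$, we have $|g_n(t)|<g_n(\varepsilon)$. Hence, for all $t$,

$$|g_n(t)|\le g_n(0)-\tfrac\beta2\min\{t^2,\varepsilon^2\}.$$

Off the diagonal of $G$ we have $|t|\ge1/s$, so the subtracted term is at least $2\mu$. Therefore

$$G_{n,n}=\lambda_n+\mu,\qquad |G_{k,n}|\le\lambda_n-\mu\quad(k\ne n). \tag{10}$$

*Step 2: distant spikes.* Fix $n\in I$, and list $K$ as $k_0,k_1,\dots$ in order of distance from $n$. The points $k_0,\dots,k_j$ span a length of at least $j\nu s$, and all lie within $|k_j-n|$ of $n$. So $|k_j-n|\ge j\nu s/2$. The decay of $g_n$ and (6) give

$$\sum_{j\ge1}|G_{k_j,n}|\le\sum_{j\ge1}\frac{4C_0}{j^2\nu^2}=\frac{2\pi^2C_0}{3\nu^2}\le\frac{\mu}{12}. \tag{11}$$

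The sum on the left is empty when $m\le1$. It is thus at most $\tau$, where $\tau=0$ for $m\le1$ and $\tau=\mu/12$ for $m\ge2$.

*Step 3: summing over the support.* For each $k\in K$,

$$|(Gh)[k]|\ge G_{k,k}|h[k]|-\sum_{n\ne k}|G_{k,n}|\,|h[n]|.$$

Sum over $k\in K$ and collect the coefficient of each $|h[n]|$. By (10) and (11),

$$\begin{aligned}
\|(Gh)_K\|_1&\ge\sum_{n\in K}(\lambda_n+\mu-\tau)|h[n]|-\sum_{n\notin K}(\lambda_n-\mu+\tau)|h[n]|\\
&=(\mu-\tau)\|h\|_1+\|h_K\|_\lambda-\|h_{K^c}\|_\lambda\\
&\ge(\mu-\tau)\|h\|_1+\|x\|_\lambda-\|\hat x\|_\lambda .
\end{aligned} \tag{12}$$

The last line follows from $\|\hat x\|_\lambda=\|x+h_K\|_\lambda+\|h_{K^c}\|_\lambda$ and the triangle inequality.

*Step 4: the noise.* Put $r=\|\bar y-G\hat x\|_2$ and $e=\|\bar w\|_2$. By the Cauchy–Schwarz inequality, $\|(Gh)_K\|_1\le\sqrt m\,\|Gh\|_2\le\sqrt m\,(r+e)$. Then (12) becomes

$$(\mu-\tau)\|h\|_1\le\|\hat x\|_\lambda-\|x\|_\lambda+\sqrt m\,(r+e). \tag{13}$$

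In case (i), comparing $\hat x$ with $x$ in (7) gives $\|\hat x\|_\lambda-\|x\|_\lambda\le\sqrt{L_r}\,(e-r)$. As $m\le L_r$, the right side of (13) is at most $(\sqrt{L_r}+\sqrt m)\,e$. In case (ii), it is at most $\sqrt m\,(r+e)$, and $Er^2\le S_w^2/N$. Since $Ee^2\le S_w^2/N$, both cases give

$$\big(E\|h\|_1^2\big)^{1/2}\le\frac{\sqrt{L_r}+\sqrt m}{\mu-\tau}\cdot\frac{S_w}{\sqrt N}, \tag{14}$$

where case (ii) uses Minkowski's inequality.

The first factor is at most $2\sqrt{L_r}/\mu$. For $m\le1$ this holds because $\tau=0$. For $m\ge2$, no two spikes are adjacent, so $L_r\ge2m-1\ge3m/2$, and $1+\sqrt{2/3}<2\cdot\frac{11}{12}$.

Finally, $2/\mu=8\kappa^2/\beta$, $\kappa^2\le\rho/\gamma_0$ and $\|h\|_2\le\|h\|_1$. Squaring (14) gives (9). $\square$

## Appendix B

**Admissible kernels and separation constant**

These definitions come from [4] and [1, Appendix B]. We have added the absolute value in property 3(a); see Example 4.

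**Definition B.1.** A kernel $g\in C^3(\mathbb R)$ is *admissible*, with positive constants $\varepsilon,\beta,C_0,\dots,C_3$, if it has the following properties.

1. It is real-valued and even.
2. *Global property:* $|g^{(l)}(t)|\le C_l/(1+t^2)$ for all $t$ and $l=0,1,2,3$.
3. *Local property:*
   - (a) $g(t)>0$ for $|t|\le\varepsilon$, and $|g(t)|<g(\varepsilon)$ for $|t|>\varepsilon$;
   - (b) $g''(t)<-\beta$ for $|t|\le\varepsilon$.

Appendix A uses the global property only for $l=0$.

**Definition B.2.** A set $K\subset\mathbb Z$ satisfies the *minimal separation condition* with constant $\nu$ if $|k-k'|\ge\nu F_s\sigma$ for all distinct $k,k'\in K$.
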